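\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,ruled]{algorithm2e}

\newcommand{\pmax}{P_{\max}}
\newcommand{\mmax}{\mu_{\max}}
\newcommand{\vmax}{v_{\max}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sd}{\mathbin{\triangle}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Tight Runtime Bounds for 3-Objective Pareto Optimization\\
under Chance Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pareto optimization can handle a chance constrained problem by treating the
expected weight, the variance and a deterministic constraint as three
objectives. For independent Normally distributed weights and a cardinality
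constraint, Neumann and Witt showed that SEMO and GSEMO find optimal solutions
for all cardinality bounds and confidence levels in expected time
$O(\pmax n^2)$, where $\pmax$ is the maximum population size. We improve this,
for the same algorithms, to $O(\pmax n\log(nW))$ when the expected weights and
variances are integers of size at most $W$. We prove that the new bound is tight
for polynomial $W$. For arbitrary real parameters, we obtain $O(\pmax n^{3/2})$
from the moment the empty solution is available. Finally, we show that a convex
sliding window selection needs only $O(n^3\log n)$ evaluations on every
instance, however many trade-offs there are, and that no selection scheme can
avoid $\Omega(n^3)$ evaluations in the worst case.
\end{abstract}

\section{Introduction}

Evolutionary multi-objective algorithms are effective tools for constrained
single-objective problems. When the constraint becomes an objective, the
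population keeps good solutions for many constraint values, and these serve as
stepping stones for one another. This approach, called Pareto optimization, has
provable guarantees for minimum spanning trees~\cite{NWeg06} and for subset
selection~\cite{QYZ15}. The proofs usually show that the algorithm imitates a
greedy procedure, one element at a time.

A chance constraint~\cite{CC59} requires a condition on random quantities to
hold with probability at least $\alpha$. For independent Normally distributed
weights, Neumann and Witt~\cite{NW22} took the expected weight and the variance
as two objectives and obtained optimal solutions for all $\alpha\ge1/2$ under a
fixed cardinality bound $k$. In~\cite{NW23}, they added the cardinality as a
third objective. Their main theorem states that the resulting algorithms SEMO3D
and GSEMO3D solve the problem for all $k$ and $\alpha$ at once in expected time
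$O(\pmax n^2)$. Here $n$ is the number of items and $\pmax$ is the maximum
population size.

To our knowledge, this is still the best bound for these two algorithms. Later
progress came from changing the parent selection. The sliding window algorithm
of~\cite{NW24} (see also~\cite{NW26}), started with the empty solution, succeeds
with probability $1-o(1)$ in time $O(P^*n^2\log n)$. Here $P^*$ is the largest
number of individuals of equal cardinality that it selects from, a quantity for
which no general polynomial bound is available. For a single cardinality bound
and for spanning trees, there are analyses of GSEMO and NSGA-II~\cite{CDHKW23},
of MOEA/D~\cite{DNNS23}, and of a convex variant of GSEMO with polynomial
population size (in the extended version of~\cite{NW22}). They wait for specific
$2$-bit flips, which costs a factor quadratic in the length of the bit string.

We show that SEMO3D and GSEMO3D are much faster than the greedy process used in
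their analysis. Our first contribution is the bound
$O(\pmax n\log(n\mmax\vmax))$ for integer expected weights at most $\mmax$ and
integer variances at most $\vmax$. For polynomially bounded parameters, this
gains a factor of order $n/\log n$ over~\cite{NW23}. As there are only $n+1$
cardinalities, it also shows that uniform parent selection already satisfies a
bound of the form proved for sliding windows. The proof uses a new potential
function, which captures how neighbouring cardinalities improve each other by
both insertions and deletions.

Afterwards, we consider arbitrary real parameters. We prove the bound
$O(\pmax n^{3/2})$ for a start with the empty solution, and
$O(\pmax n(\sqrt n+\min\{n,\log\mmax,\log\vmax\}))$ for any start. The latter is
never asymptotically worse than the bound of~\cite{NW23}, and it is better
unless both $\mmax$ and $\vmax$ are exponential in $n$. We then give instances
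with runtime $\Omega(\pmax n\log n)$ on which $\pmax$ ranges from $n+1$ to
$2^{n^{\Omega(1)}}$. Thus our first bound is tight for polynomially bounded
parameters, and the factor $\pmax$ is unavoidable for these algorithms. Finally,
we combine sliding windows with convex selection. This replaces $P^*$ by $n$ in
the bound of~\cite{NW24}, and we show that the result is within a factor
$O(\log n)$ of the best possible for any selection scheme.

The paper is organized as follows. Section~\ref{sec:prelim} states the problems,
and Section~\ref{sec:3D} describes the algorithms and our tools.
Sections~\ref{sec:int} and~\ref{sec:real} contain the upper bounds for integer
and real parameters, and Section~\ref{sec:lower} contains the lower bound.
Section~\ref{sec:convex} treats convex sliding windows, and
Section~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}

We use the setting of~\cite{NW23}. There are $n\ge2$ items with independent
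weights $w_i\sim N(\mu_i,\sigma_i^2)$, where $\mu_i\ge1$ and $\sigma_i\ge1$. We
write $[j]=\{1,\dots,j\}$, identify $x\in\{0,1\}^n$ with the set of its items,
and let $X^k=\{x : |x|=k\}$. Let
\[
w(x)=\sum_{i\in x}w_i,\qquad \mu(x)=\sum_{i\in x}\mu_i,\qquad
v(x)=\sum_{i\in x}\sigma_i^2,
\]
and let $\mmax=\max_i\mu_i$ and $\vmax=\max_i\sigma_i^2$. For
$\alpha\in[1/2,1)$, $k\in\{0,\dots,n\}$ and $B\ge0$, the two problems are
\begin{align}
\min W\quad&\text{subject to}\quad \Pr(w(x)\le W)\ge\alpha
  \ \text{ and }\ |x|\ge k, \label{eq:P1}\\
\max |x|\quad&\text{subject to}\quad \Pr(w(x)\le B)\ge\alpha. \label{eq:P2}
\end{align}
Let $K_\alpha\in[0,\infty)$ be the $\alpha$-quantile of the standard Normal
distribution, and let
\[
\hat w(x)=\mu(x)+K_\alpha\sqrt{v(x)}.
\]
Then $\Pr(w(x)\le W)\ge\alpha$ holds if and only if $\hat w(x)\le W$. Adding an
item increases $\hat w$, so Problem~\eqref{eq:P1} amounts to minimizing $\hat w$
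over $X^k$. We call a set of solutions \emph{complete} if it contains an optimal
solution of~\eqref{eq:P1} for every $k$ and $\alpha$, and an optimal solution
of~\eqref{eq:P2} for every $B$ and $\alpha$.

\section{3-Objective Pareto Optimization}
\label{sec:3D}

We recall the formulation and the algorithms, and then set up the tools used in
all our proofs.

\subsection{Formulation and Algorithms}

The objective vector of $x$ is $f_{3D}(x)=(\mu(x),v(x),|x|)$. We write
$x\succeq y$ and say that $x$ dominates $y$ if $\mu(x)\le\mu(y)$,
$v(x)\le v(y)$ and $|x|\ge|y|$. We write $x\succ y$ if in addition the objective
vectors differ.

SEMO3D and GSEMO3D are the algorithms SEMO~\cite{LTZ04} and GSEMO~\cite{Giel03}
applied to $f_{3D}$; see Algorithm~\ref{alg:gsemo}. The mutation of SEMO3D flips
one uniformly chosen bit. GSEMO3D uses standard bit mutation, which flips every
bit independently with probability $1/n$. The population holds at most one
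solution per objective vector.

\begin{algorithm}[t]
$P\leftarrow\{x\}$ for a uniformly random $x\in\{0,1\}^n$\;
\Repeat{stopped}{
 Select $x\in P$ uniformly at random and create $y$ from $x$ by mutation\;
 \If{no $z\in P$ satisfies $z\succ y$}{
   $P\leftarrow\{z\in P : y\not\succeq z\}\cup\{y\}$\;}
}
\caption{SEMO3D and GSEMO3D}\label{alg:gsemo}
\end{algorithm}

Let $P_t$ be the population after $t$ iterations. The \emph{runtime} $T$ is the
first $t$ for which $P_t$ is complete, and $\pmax=\max_{t\le T}|P_t|$. In bounds
on the expected runtime, $\pmax$ stands for any deterministic upper bound on
this random variable. Our tail bounds hold for the random variable itself.

\subsection{Extreme Vectors and Gaps}

The following reduction to linear functions is not new. It goes back to Ishii et
al.~\cite{ISNN81} and underlies~\cite{NW22,NW23}. Integer weightings similar to
those in part~(d) were used by Cerf et al.~\cite{CDHKW23}, who also analysed the
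progress for all weightings in parallel. We include a proof of the form that we
need.

\begin{lemma}\label{lem:extreme}
There is a family $\cF$ of at most $n^2$ functions $f=c_1\mu+c_2v$ with
$c_1,c_2>0$ that has the following properties.
\begin{enumerate}
\item[(a)] For each $f\in\cF$ and each $k$, all minimizers of $f$ over $X^k$
have the same objective vector. We call these vectors \emph{extreme}. There are
at most $\binom n2+n+1$ of them in total.
\item[(b)] For each $k$ and each $\lambda\ge0$, the minimum of $\mu+\lambda v$
over $X^k$ is attained at an extreme vector.
\item[(c)] A population that contains all extreme vectors is complete.
\item[(d)] If all $\mu_i$ and $\sigma_i^2$ are integers, then every $f\in\cF$
gives every item an integer value of at most $4\mmax\vmax$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda_1<\dots<\lambda_\ell$ be the positive numbers of the form
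$(\mu_i-\mu_j)/(\sigma_j^2-\sigma_i^2)$, so that $\ell\le\binom n2$. Put
$\lambda_0=0$ and $\lambda_{\ell+1}=\infty$. For each $s\in\{0,\dots,\ell\}$ we
choose one $\lambda\in(\lambda_s,\lambda_{s+1})$ and put a positive multiple of
$\mu+\lambda v$ into $\cF$.

Sort the items by $\mu_i+\lambda\sigma_i^2$, breaking ties by index. This order
is constant on $(\lambda_s,\lambda_{s+1})$, where only items with identical
parameters are tied. This gives the first claim of~(a). As $s$ grows, each pair
of items changes its relative order at most once. Hence we can pass through all
$\ell+1$ orders by at most $\binom n2$ adjacent transpositions. The first order
has $n+1$ prefixes and each transposition changes one prefix, which completes
the proof of~(a). By continuity, the order for $(\lambda_s,\lambda_{s+1})$ is
also a sorted order at $\lambda_s$. This gives~(b).

For~(c), the case $k=0$ is trivial. Let $k\ge1$, let $x^*$ minimize $\hat w$
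over $X^k$, and set $\lambda=K_\alpha/(2\sqrt{v(x^*)})$. Concavity of the square
root yields
\[
\hat w(x)-\hat w(x^*)\le
\bigl(\mu(x)+\lambda v(x)\bigr)-\bigl(\mu(x^*)+\lambda v(x^*)\bigr).
\]
So by~(b), an extreme vector minimizes $\hat w$ over $X^k$. If $k$ is the
optimal value of~\eqref{eq:P2}, then a minimizer of $\hat w$ over $X^k$ is
feasible, and hence optimal, for~\eqref{eq:P2}.

For~(d), write $\lambda_s=p_s/q_s$ with integers $0\le p_s\le\mmax$ and
$0\le q_s\le\vmax$, using $0/1$ and $1/0$ for the two ends. The number
$(p_s+p_{s+1})/(q_s+q_{s+1})$ lies in $(\lambda_s,\lambda_{s+1})$, so we can
take $f=(q_s+q_{s+1})\mu+(p_s+p_{s+1})v$.
\end{proof}

Whenever $f\in\cF$ is fixed, we number the items so that their values satisfy
$0<f_1\le\dots\le f_n$, and we let $\OPT_j=f_1+\dots+f_j$. For each \emph{level}
$j\in\{0,\dots,n\}$ and the current population $P$, define
\[
g_j=\min\{f(x) : x\in P,\ |x|\ge j\}\qquad\text{and}\qquad
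d_j=g_j-\OPT_j\ge0,
\]
where $\min\emptyset=\infty$. We call $d_j$ the \emph{gap} of level $j$, and a
solution attaining $g_j$ a \emph{witness} of level $j$. If $d_j=0$, then a
witness has exactly $j$ items and minimizes $f$ over $X^j$. Hence $P$ is
complete as soon as all gaps vanish for all $f\in\cF$.

A solution is rejected or removed only in favour of a solution that dominates
it. Therefore \emph{$g_j$ never increases, and $g_j\le f(y)$ holds once any
offspring $y$ with $|y|\ge j$ has been created}. We use this fact throughout. We
also use the identity
\begin{equation}\label{eq:id}
f(x)-\OPT_j-\theta\,(|x|-j)=\sum_{i\in x\sd[j]}|f_i-\theta|,
\end{equation}
which holds for every $x$ if $f_i\le\theta$ for all $i\le j$ and $f_i\ge\theta$
for all $i>j$. Indeed, both sides are equal to
$\sum_{i\in x}(f_i-\theta)-\sum_{i\le j}(f_i-\theta)$.

\subsection{Measuring Time}

A \emph{move} consists of selecting a specific $x\in P_t$ and flipping one
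specific bit and no other. Different moves are disjoint events. In both
algorithms, each move has probability at least
\[
\delta_t=\frac1{en|P_t|}.
\]
We measure time by the clock $\tau_t=\sum_{s<t}\delta_s$, so that
$T\le en\pmax\tau_T$. The dummy individuals of Doerr, Krejca and
Opris~\cite{DKO25} serve a similar purpose. Let $\cH_t$ denote the history of
the run up to time $t$.

\begin{definition}[Cost of a phase]
A phase is given by stopping times $S\le S'$, where $S$ is almost surely finite.
It has cost at most $L$ if $S'$ is almost surely finite and
$\E[e^{(\tau_{S'}-\tau_S)/2}\mid\cH_S]\le e^L$.
\end{definition}

The next lemma adapts multiplicative drift with tail bounds~\cite{DJW12,DG13} to
this clock.

\begin{lemma}\label{lem:cost}
\leavevmode
\begin{enumerate}
\item[(a)] Let $X_t$ be an adapted process with $X_S\le A$ and $X_t\ge1$ for
$S\le t\le S'$. If $\E[X_t-X_{t+1}\mid\cH_t]\ge\delta_tX_t/2$ for $S\le t<S'$,
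then the phase has cost at most $\ln A$.
\item[(b)] If in every iteration of a phase at least $\rho\ge1$ moves would end
it, then it has cost at most $1/\rho$.
\item[(c)] Cost bounds of consecutive phases add up. If $M$ phases start
together and each has cost at most $L$, then waiting for all of them to end has
cost at most $L+\ln M$.
\item[(d)] If the phase from $0$ to $T$ has cost at most $L$, then
$\E[T]\le2en\pmax L$. Moreover, for every $s\ge0$ we have $T\le2en\pmax(L+s)$
with probability at least $1-e^{-s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In~(a) we have $\E[X_{t+1}\mid\cH_t]\le e^{-\delta_t/2}X_t$. So the process
$X_te^{(\tau_t-\tau_S)/2}$, started at $S$ and stopped at $S'$, is a
supermartingale. The claim follows from $X_t\ge1$ and monotone convergence. The
time $S'$ is finite because $\delta_t\ge1/(en2^n)$.

For~(b), let $X_t=1+1/\rho$ before the end of the phase and $X_t=1$ at its end.
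The drift is at least $\delta_t\ge\delta_tX_t/2$, and $\ln(1+1/\rho)\le1/\rho$.
Part~(c) follows from the tower property and from bounding a maximum by a sum.
In~(d), Jensen's inequality gives $\E[\tau_T]\le2L$, and Markov's inequality
gives $\Pr(\tau_T\ge2(L+s))\le e^{-s}$.
\end{proof}

\section{Improved Upper Bound for Integer Parameters}
\label{sec:int}

The proof in~\cite{NW23} waits for $n$ specific insertions, one after the other.
We now show that a level does not have to wait until the levels below it are
solved.

\begin{theorem}\label{thm:int}
Let all $\mu_i$ and $\sigma_i^2$ be integers. From any initial solution, SEMO3D
and GSEMO3D compute a complete population in expected time
\[
O\bigl(\pmax\,n\log(n\mmax\vmax)\bigr).
\]
For every $s\ge0$, the runtime is at most
$2en\pmax\bigl(\ln(87n^6\mmax\vmax)+s\bigr)$ with probability at least
$1-e^{-s}$.
\end{theorem}

The gap of a solution can be split among $1$-bit flips, which suggests
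multiplicative drift. The difficulty is that each such flip leaves the current
level, so the progress might wander away from the target level $k$. We therefore
follow the best level after charging it a penalty that doubles with each unit of
distance from $k$. Near $k$, the penalty is negligible. Away from $k$, there is
always one more useful flip towards $k$ than away from it, and the penalty saved
by the former pays for the latter. The resulting lemma does not need
integrality.

\begin{lemma}\label{lem:drift}
Fix $f\in\cF$, a level $k$, and numbers $D\ge\eta>0$. A phase that starts with
$d_k\le D$ and ends as soon as $d_k<\eta$ has cost at most $\ln(4nD/\eta)$.
\end{lemma}

\begin{proof}
Let $K=3n/\eta$ and consider the potential
\[
X=\min_{0\le j\le n}\bigl(Kd_j+2^{|j-k|}\bigr).
\]
It is at least $1$, it never increases, and it starts at a value of at most
$KD+1\le4nD/\eta$. Let $\Delta$ be the sum, over all moves, of the decrease of
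$X$ that the move causes. By Lemma~\ref{lem:cost}(a), it suffices to show
$\Delta\ge X/2$ whenever $d_k\ge\eta$.

Let $j$ attain the minimum, let $x$ be a witness of level $j$, and write $d=d_j$
and $Z=2^{|j-k|}$. Thus $X=Kd+Z$. If $j=k$, then $Kd\ge3n$ and $Z=1$. All moves
below select $x$.

\emph{Case 1: $|x|>j$.} Then $d_{j+1}\le d-f_{j+1}<d$, so the choice of $j$
implies $j\ge k$. Deleting an item $i\in x$ leaves at least $j$ items and
decreases $X$ by at least $Kf_i$. Hence $\Delta\ge Kf(x)\ge Kd$.

We also have $\Delta\ge Z$. For $j=k$ this follows from $Kd\ge1$. For $j>k$,
note that $x$ contains at least two items $i\ge j$. Deleting either one gives
$d_{j-1}\le d+f_j-f_i\le d$, which decreases $X$ by at least $Z/2$. Altogether,
$\Delta\ge\max\{Kd,Z\}\ge X/2$.

\emph{Case 2: $|x|=j$.} Let $j'=j+1$ if $j\le k$, and let $j'=j-1$ if $j>k$.
This is a level, since $j=k=n$ would imply $d_k=0$. Put
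$\theta=f_{\max\{j,j'\}}$ and $\gamma_i=|f_i-\theta|$. Applying~\eqref{eq:id} to
level $j'$ gives
\begin{equation}\label{eq:split}
\sum_{i\in x\sd[j']}\gamma_i=d.
\end{equation}
Inserting an item $i\in[j']\setminus x$ gives
\[
d_{j+1}\le d+f_i-f_{j+1}\le d+f_i-\theta=d-\gamma_i,
\]
and deleting an item $i\in x\setminus[j']$ gives
\[
d_{j-1}\le d-f_i+f_j\le d-f_i+\theta=d-\gamma_i.
\]
The sizes of $x$ and $[j']$ differ by one. Hence, for some $h\ge0$, exactly
$h+1$ of these flips lead to level $j'$, and the other $h$ lead to the level on
the opposite side of $j$.

Suppose that $j=k$. Each of these at most $n$ flips leads to a level with
penalty $2$, and so decreases $X$ by at least $K\gamma_i-1$.
By~\eqref{eq:split} and $Kd\ge3n$,
\[
\Delta\ge Kd-n\ge(Kd+1)/2=X/2.
\]

Now suppose that $j\ne k$. The $h+1$ flips leading to $j'$ halve the penalty, so
each decreases $X$ by at least $K\gamma_i+Z/2\ge(K\gamma_i+Z)/2$. The other $h$
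flips double the penalty. Since $X$ never increases, each of them decreases $X$
by at least $\max\{0,K\gamma_i-Z\}\ge(K\gamma_i-Z)/2$. By~\eqref{eq:split},
\[
\Delta\ge\frac{Kd+(h+1)Z-hZ}{2}=\frac X2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:int}]
The largest cardinality in the population never decreases. While it equals
$j<n$, at least $n-j$ moves increase it. By Lemma~\ref{lem:cost}(b) and~(c),
finding $1^n$ has cost at most $1+\ln n$.

At that time $d_k\le f(1^n)\le4n\mmax\vmax$ holds for all $f\in\cF$ and all $k$.
The gaps are integers by Lemma~\ref{lem:extreme}(d). So Lemma~\ref{lem:drift}
with $\eta=1$ shows that reaching $d_k=0$ has cost at most
$\ln(16n^2\mmax\vmax)$. There are at most $2n^3$ pairs $(f,k)$. By
Lemma~\ref{lem:cost}(c), the total cost is at most
\[
1+\ln n+\ln(16n^2\mmax\vmax)+\ln(2n^3)\le\ln(87n^6\mmax\vmax),
\]
and Lemma~\ref{lem:cost}(d) finishes the proof.
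\end{proof}

\section{Improved Upper Bound for Real Parameters}
\label{sec:real}

For real parameters, positive gaps can be arbitrarily small, and
Lemma~\ref{lem:drift} alone gives no bound on the time to close them. The next
theorem does not depend on the precision of the parameters.

\begin{theorem}\label{thm:real}
Let $\mu_i,\sigma_i\ge1$ be arbitrary real numbers. Started with $0^n$, SEMO3D
and GSEMO3D compute a complete population in expected time $O(\pmax n^{3/2})$.
From any initial solution, the expected time is
\[
O\bigl(\pmax\,n\,(\sqrt n+\min\{n,\log\mmax,\log\vmax\})\bigr).
\]
Both bounds also hold with probability at least $1-e^{-\sqrt n}$.
\end{theorem}

The additional term accounts for finding $0^n$. In~\cite{NW23}, this is stated
to take expected time $O(\pmax n\log n)$ by a fitness-level argument. We do not
use that statement. A solution can be replaced by one with more but lighter
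items, so the smallest cardinality in the population is not monotone.

Fix $f\in\cF$ and a level $k\ge1$. Let $\theta=f_k$ and $a_i=|f_i-\theta|$. Let
$0=b_1\le\dots\le b_n$ be the numbers $a_i$ in sorted order, and define the
thresholds
\[
y_q=\min\{b_1+\dots+b_q,\ \theta/2\},\qquad 0\le q\le n.
\]
Such partial sums are the classical fitness levels for linear
functions~\cite{Weg02}. To compare different levels, we use the Lagrangian gaps
\[
F_j=g_j-\OPT_k-\theta(j-k).
\]
They never increase, and $F_k=d_k$. By~\eqref{eq:id}, a witness $x$ of level $j$
satisfies $F_j=\sum_{i\in x\sd[k]}a_i+\theta(|x|-j)$. Consequently,
\begin{equation}\label{eq:exact}
F_j<\theta\quad\Longrightarrow\quad |x|=j\ \text{ and }\
F_j=\sum_{i\in x\sd[k]}a_i.
\end{equation}

The idea is as follows. If $m$ items have values close to $\theta$, then a good
solution spreads to an adjacent level at cost $O(1/m)$ and with little loss of
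quality. After it has spread over about $\sqrt m$ levels, these levels try in
parallel to pass the next threshold. So one threshold costs only
$O(1/\sqrt m)$. This balance between lateral spreading and rare improvements is
familiar from polynuclear growth models~\cite{PS00}, but we use no result about
them.

\begin{lemma}\label{lem:halve}
Let $2\le M\le n$ and $m=\lceil M/2\rceil$. A phase that starts with
$d_k\le y_M$ and ends as soon as $d_k\le y_m$ has cost at most
$24\sqrt m+O(\log n)$.
\end{lemma}

\begin{proof}
We have $d_k\le\theta/2$ throughout, so it suffices to reach $d_k\le b_m$. We
show how to reach $d_k\le4n^2b_m$. If $b_m=0$, this is enough. Otherwise,
Lemma~\ref{lem:drift} does the rest at cost at most $\ln(16n^3)$. We may assume
$4n^2b_m<\theta/2$, since otherwise $d_k\le4n^2b_m$ holds from the start.

For $0\le q\le M$ and $0\le z\le4n^2$, call a level $j$ \emph{$(q,z)$-good} if
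$F_j\le y_q+zb_m$. A good level stays good, and~\eqref{eq:exact} applies to it.
Initially, level $k$ is $(M,0)$-good. Our goal is to make it $(0,4n^2)$-good.

\emph{Steps between levels.} The items with $a_i\le b_m$ form an interval that
contains $k$ and has at least $m$ elements. Choose a subinterval
$\{u+1,\dots,u+m\}$ containing $k$. Let level $j$ be $(q,z)$-good with
$z+1\le4n^2$. Its current witness $x$ has exactly $j$ items.
\begin{itemize}
\item If $j<u+m$, then $x$ misses at least $u+m-j$ items $i\le u+m$. Inserting
any of them gives $F_{j+1}\le F_j+f_i-\theta\le F_j+b_m$. So level $j+1$ becomes
$(q,z+1)$-good at cost at most $1/(u+m-j)$. We call this a \emph{step up}.
\item If $j>u$, then $x$ contains at least $j-u$ items $i>u$. Deleting any of
them gives $F_{j-1}\le F_j-f_i+\theta\le F_j+b_m$. So level $j-1$ becomes
$(q,z+1)$-good at cost at most $1/(j-u)$. We call this a \emph{step down}.
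\end{itemize}
In particular, we can pass from any level in $\{u+1,\dots,u+m\}$ to any other by
at most $m$ steps of total cost at most $1+\ln m$.

Let $c=u+\lceil m/2\rceil$ and $s=\lceil\sqrt m/4\rceil$, and note that
$s\le\sqrt m$. For $j\le c+s-2$ we have
\[
u+m-j\ge\lfloor m/2\rfloor-s+2>m/4,
\]
and for $j\ge c+1$ we have $j-u>m/2$. Hence steps up from levels $j\le c+s-2$
and steps down from levels $j\ge c+1$ cost at most $4/m$ each.

\emph{One round.} Suppose that level $c$ is $(q,z)$-good, where $q\ge1$ and
$z+2s\le4n^2$. We make it $(q-1,z+2s)$-good in three parts.

First, $s-1$ steps up make all levels in $J=\{c,\dots,c+s-1\}$ $(q,z+s)$-good.

Second, we wait until some level between $c-1$ and $c+s$ is $(q-1,z+s)$-good. As
long as this has not happened, every $j\in J$ satisfies
\[
y_{q-1}+(z+s)b_m<F_j\le y_q+(z+s)b_m.
\]
Then $y_{q-1}<y_q\le\theta/2$, and so $F_j>y_{q-1}=b_1+\dots+b_{q-1}$.
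By~\eqref{eq:exact}, for a witness $x$ of level $j$ there is an $i\in x\sd[k]$
with $a_i\ge b_q$. Flipping bit $i$ creates a solution of cardinality
$j'\in\{j-1,j+1\}$, and~\eqref{eq:id} gives
\[
F_{j'}\le F_j-a_i\le y_q-b_q+(z+s)b_m\le y_{q-1}+(z+s)b_m.
\]
The witnesses of the levels in $J$ have different cardinalities. So at least $s$
different moves end the wait, which therefore has cost at most $1/s$.

Third, at most $s$ steps lead from the new good level back to $c$. The whole
round has cost at most
\[
2s\cdot\frac4m+\frac1s\le\frac{12}{\sqrt m}.
\]

\emph{All rounds.} We pass from $k$ to $c$, carry out the rounds for
$q=M,\dots,1$, and pass back to $k$. The parameter $z$ never exceeds
$2m+2sM\le4n^2$, so level $k$ ends up $(0,4n^2)$-good. As $M\le2m$, the cost is
at most $24\sqrt m+2(1+\ln m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Assume first that $0^n$ is in the population, so that $g_0=d_0=0$. Fix
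$f\in\cF$ and $k\ge1$.

Suppose that $g_j\le j\theta$ and $g_{j+1}>(j+1)\theta$ for some $j<k$. Then a
witness of level $j$ has exactly $j$ items and misses at least $k-j$ items of
$[k]$. Inserting any of them gives $g_{j+1}\le(j+1)\theta$. Thus we reach
$d_k\le g_k\le k\theta$ at cost at most $1+\ln n$. By Lemma~\ref{lem:drift}, we
reach $d_k<\theta/2$ at a further cost of at most $\ln(8n^2)$.
By~\eqref{eq:exact}, we then have $d_k\le y_n$.

Next we apply Lemma~\ref{lem:halve} for
$M=n,\lceil n/2\rceil,\lceil n/4\rceil,\dots,2$. This yields $d_k\le y_1=0$ at
total cost $O(\sqrt n+\log^2n)=O(\sqrt n)$. Waiting for all of the at most $n^3$
pairs $(f,k)$ adds $O(\log n)$.

It remains to bound the cost of finding $0^n$. Let $Y=\min_{x\in P}\mu(x)$,
which never increases. If $Y>0$, then $Y\ge1$, and the single deletions from a
minimizer decrease $Y$ by amounts that sum to $Y\ge(Y+1)/2$.
Lemma~\ref{lem:cost}(a), applied to $Y+1$, bounds the cost by $\ln(n\mmax+1)$.
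The same argument for $v$ gives $\ln(n\vmax+1)$.

The cost is also at most $n$. To see this, number the items so that
$\mu_1\le\dots\le\mu_n$. If $\mu([q-1])<Y\le\mu([q])$, then a minimizer contains
an item $i\ge q$, and deleting it gives $Y\le\mu([q-1])$. This yields $n$ phases
of cost at most $1$ each.

The theorem now follows from Lemma~\ref{lem:cost}(d) with $s=\sqrt n$.
\end{proof}

\section{A Matching Lower Bound}
\label{sec:lower}

If all items are identical, the problem is the benchmark OneMinMax, for which
the bound $\Omega(n^2\log n)$ is known~\cite{COGNS20,BS24,DKO25}. This shows
that Theorem~\ref{thm:int} is tight when $\pmax=n+1$. We extend the lower bound
to much larger populations. As in~\cite{DKO25}, we show that the population
becomes large long before it reaches the boundary of the Pareto front.

\begin{theorem}\label{thm:lower}
There is a constant $\varepsilon>0$ with the following property. For every
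integer $r$ with $0\le r\le n^\varepsilon$, there is an instance with integer
parameters $\mu_i,\sigma_i^2\le2^{r+1}$ on which SEMO3D and GSEMO3D satisfy
\[
\pmax=\Theta(2^rn)\qquad\text{and}\qquad T=\Omega(\pmax\,n\log n)
\]
with probability $1-o(1)$.
\end{theorem}

For $r=O(\log n)$, Theorems~\ref{thm:int} and~\ref{thm:lower} determine the
runtime up to a constant factor. For $r=\lfloor n^\varepsilon\rfloor$, the
runtime is superpolynomial.

\begin{proof}
We will choose $\varepsilon\le1/2$, and we assume that $n$ is large. The items
$i\le r$ have $\mu_i=2^r+2^{i-1}$ and $\sigma_i^2=2^r-2^{i-1}$. The other
$n'=n-r$ items are called \emph{ordinary} and have $\mu_i=\sigma_i^2=2^r$. The
\emph{cell} of $x$ is the pair $(u,j)$, where the \emph{pattern} $u\in\{0,1\}^r$
consists of the first $r$ bits and the \emph{count} $j$ is the number of
ordinary items in $x$. We have
\[
\mu(x)+v(x)=2^{r+1}|x|\qquad\text{and}\qquad
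\mu(x)-v(x)=\sum_{i\le r}2^ix_i.
\]
So $x\succeq y$ holds if and only if $x$ and $y$ lie in the same cell. The
population therefore holds exactly one solution from each cell visited so far.
There are $N=2^r(n'+1)$ cells.

\emph{Finding $0^n$ is slow.} Let $\beta=n^{3/4}$ and
$\varphi(j)=(j+\beta)^{-\beta}$. For $0\le i\le j\le n$,
\begin{equation}\label{eq:phi}
\varphi(j-i)\le e^i\varphi(j),\qquad
\varphi(j-i)-\varphi(j)\le\frac{ie^i\beta}{j+\beta}\,\varphi(j),\qquad
\sum_{l\ge j}\varphi(l)=O(n/\beta)\,\varphi(j).
\end{equation}
The first estimate follows from $(1+i/\beta)^\beta\le e^i$. The second follows
from the first and from Bernoulli's inequality
$\varphi(j)/\varphi(j-i)\ge1-i\beta/(j+\beta)$. The third follows by comparison
with an integral.

For each pattern $u$ present in the population, let $m_u$ be its smallest count,
and let $\Psi=\sum_u\varphi(m_u)$. Fix such a pattern and write $m=m_u$. We
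bound the expected increase of $\Psi$ given the parent, summed over all parents
with pattern $u$. Their counts $j\ge m$ are distinct. Let $i$ be the number of
ordinary items that the mutation deletes. Under both mutation operators, any $l$
given bits are all flipped with probability at most $n^{-l}$.

A mutation changes the pattern and deletes exactly $i$ ordinary items with
probability at most $r\binom ji n^{-i-1}\le r/(n\,i!)$. It then increases $\Psi$
by at most $\varphi(j-i)$. By~\eqref{eq:phi} and $r\le\sqrt n$, these mutations
contribute at most
\[
\sum_{j\ge m}\sum_{i\ge0}\frac{r\,e^i}{n\,i!}\,\varphi(j)
=O(r/\beta)\,\varphi(m)=O(\beta/n)\,\varphi(m).
\]

A mutation that keeps the pattern increases $\Psi$ only if $j-i<m$. For each
$i\ge1$, this leaves at most $i$ values of $j$. For each of them, the
probability of deleting exactly $i$ ordinary items is at most
\[
\binom ji n^{-i}\le\frac{j}{n\,i!}\le\frac{i(m+\beta)}{n\,i!}.
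\]
The smallest count drops by at most $i$, so by~\eqref{eq:phi} the increase of
$\Psi$ is at most $ie^i\beta\varphi(m)/(m+\beta)$. These mutations contribute at
most
\[
\frac\beta n\,\varphi(m)\sum_{i\ge1}\frac{i^3e^i}{i!}=O(\beta/n)\,\varphi(m).
\]

Each parent is selected with probability $1/|P_t|=en\delta_t$. Summing over the
patterns gives $\E[\Psi_{t+1}\mid\cH_t]\le(1+C\beta\delta_t)\Psi_t$ for an
absolute constant $C$. Hence $\Psi_te^{-C\beta\tau_t}$ is a nonnegative
supermartingale.

With probability $1-o(1)$ the initial count is at least $n/3$, and then
$\Psi_0\le(n/3)^{-\beta}$. A complete population contains $0^n$, so
$\Psi_T\ge\beta^{-\beta}$. For $c=1/(8C)$, the maximal inequality for
nonnegative supermartingales yields
\begin{equation}\label{eq:slow}
\Pr(\tau_T\le c\ln n)\le o(1)+\bigl(3\beta\,n^{Cc-1}\bigr)^\beta
=o(1)+\bigl(3n^{-1/8}\bigr)^\beta=o(1).
\end{equation}

\emph{The population grows quickly.} We let the algorithm continue after time
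$T$. Fix a cell $(u,j)$ with $n'/4\le j\le3n'/4$. If the closest pattern in the
population has Hamming distance $h\ge1$ from $u$, then at least $h$ moves reduce
this distance. So reaching pattern $u$ has cost at most $1+\ln(r+1)$.
Afterwards, as long as the cell is empty, at least $n'/4$ moves bring the
closest count with pattern $u$ one step nearer to $j$. At most $n'$ such steps
are needed. Hence filling the cell has total cost at most $5+\ln(r+1)$.

Let $t_1$ be the first time with $\tau_{t_1}\ge(c/2)\ln n$, and let
$\varepsilon=\min\{1/2,c/8\}$. By Markov's inequality, the cell is empty at time
$t_1$ with probability at most $e^5(r+1)n^{-c/4}=o(1)$. There are $(1/2-o(1))N$
cells of this kind. Markov's inequality for the number of empty ones shows that
$|P_{t_1}|\ge N/4$ with probability $1-o(1)$.

Suppose that this event holds and that $\tau_T>c\ln n$. By~\eqref{eq:slow}, this
has probability $1-o(1)$. As $\tau_{t_1}\le(c/2)\ln n+1$, we have $T>t_1$ and
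therefore $N/4\le\pmax\le N$. From time $t_1$ on, the clock advances by at most
$4/(enN)$ per iteration. Thus
\[
T\ge\Bigl(\frac c2\ln n-1\Bigr)\frac{enN}{4}=\Omega(\pmax\,n\log n).\qedhere
\]
\end{proof}

\section{Removing the Population Size}
\label{sec:convex}

By Theorem~\ref{thm:lower}, a polynomial bound for all instances requires a
change to the algorithm. Algorithm~\ref{alg:csw} directly combines two ideas of
Neumann and Witt, namely sliding windows~\cite{NW24} and the restriction to the
convex hull~\cite{NW22}. It can be used with either mutation operator. The point
of the combination is that the hull of a level is already the true one when the
window arrives, so the number of parents is bounded by the number of extreme
vectors.

\begin{algorithm}[t]
$P\leftarrow\{0^n\}$\;
\For{$j=0,\dots,n-1$}{
 $H\leftarrow\{x\in P\cap X^j : x$ is the unique minimizer of $\mu+\lambda v$
 over $P\cap X^j$ for some $\lambda>0\}$\;
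 \ForEach{$x\in H$}{
  Create $\lceil3en\ln n\rceil$ independent offspring of $x$ by mutation, and
  update $P$ with each of them as in Algorithm~\ref{alg:gsemo}\;}
}
\caption{Convex sliding window selection}\label{alg:csw}
\end{algorithm}

\begin{theorem}\label{thm:csw}
For arbitrary real $\mu_i,\sigma_i\ge1$, with probability at least $1-1/n$,
Algorithm~\ref{alg:csw} ends with a complete population after $O(n^3\log n)$
evaluations.
\end{theorem}

\begin{proof}
Once an extreme vector is in the population, it stays there, because gaps never
increase. Suppose that $P$ contains all extreme vectors of cardinality $j$ when
stage $j$ begins. This is true for $j=0$. By Lemma~\ref{lem:extreme}(a)
and~(b), the set $H$ then consists of exactly one solution for each of these
vectors.

Consider an extreme vector of cardinality $j+1$, and let $f\in\cF$ be a function
that defines it. Some $x\in H$ has $f(x)=\OPT_j$. Inserting an item of
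$[j+1]\setminus x$ gives a solution of value at most $\OPT_{j+1}$, which
therefore has the desired vector. All offspring of $x$ miss this vector with
probability at most $(1-1/(en))^{3en\ln n}\le n^{-3}$.

By Lemma~\ref{lem:extreme}(a), there are at most $\binom n2+n\le n^2$ extreme
vectors to be found. A union bound shows that all stages succeed with
probability at least $1-1/n$. In this case at most $n^2$ parents are used in
total, and the final population is complete by Lemma~\ref{lem:extreme}(c).
\end{proof}

No other way of selecting parents or survivors can gain more than the
logarithmic factor.

\begin{theorem}\label{thm:general}
There is an instance with polynomially bounded integer parameters for which the
following holds. Consider any algorithm that starts with one search point and
creates each further one by applying $1$-bit mutation or standard bit mutation
to an earlier one. It needs $\Omega(n^3)$ mutations in expectation until the set
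of created search points is complete.
\end{theorem}

\begin{proof}
Let $V=4n^4$, $\mu_i=i^2$ and $\sigma_i^2=V-i$. We first show that every
interval $I=\{p,\dots,q\}\subseteq[n]$ is the unique optimum of~\eqref{eq:P1}
for $k=|I|$ and some $\alpha$. Let $\kappa=p+q\le2n$, and choose $\alpha$ with
$K_\alpha=2\kappa\sqrt{kV}$. For $x\in X^k$, let $S(x)=\sum_{i\in x}i\le kn$.
Since $1-z/2-z^2/2\le\sqrt{1-z}\le1-z/2$ for $z\in[0,1]$, we obtain
\[
\hat w(x)=\sum_{i\in x}i^2+2\kappa kV\sqrt{1-\frac{S(x)}{kV}}
=\sum_{i\in x}(i-p)(i-q)+k(2\kappa V-pq)-R(x),
\]
where $0\le R(x)\le\kappa S(x)^2/(kV)\le1/2$. The integer $(i-p)(i-q)$ is at
most $0$ for $i\in I$ and at least $1$ for $i\notin I$. So $I$ is the unique
minimizer of $\hat w$ over $X^k$.

Call an interval \emph{long} if it has more than $n/2$ items. The algorithm has
to create all $\Omega(n^2)$ long intervals. Two long intervals $\{p,\dots,q\}$
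and $\{p',\dots,q'\}$ intersect, so their Hamming distance is $|p-p'|+|q-q'|$.
By the triangle inequality, at most $(4i+1)^2$ long intervals are at distance
$i$ from any given parent. Hence one mutation creates a new long interval with
probability at most
\[
\sum_{i\ge1}(4i+1)^2n^{-i}=O(1/n),
\]
whatever the history. The expected number of long intervals created by mutation
up to a stopping time $T$ is thus $O(\E[T]/n)$. This gives $\E[T]=\Omega(n^3)$.
\end{proof}

\section{Conclusions}
\label{sec:concl}

We have shown that SEMO3D and GSEMO3D optimize all cardinalities in parallel and
are therefore faster than the greedy process. For polynomially bounded integer
parameters, their runtime on the chance constrained problems of~\cite{NW23} is
$O(\pmax n\log n)$, and this is tight. For arbitrary real parameters, the time
after finding the empty solution is $O(\pmax n^{3/2})$. The dependence on
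$\pmax$ is real for these algorithms, whereas convex sliding window selection
needs only $O(n^3\log n)$ evaluations, which is optimal up to the logarithmic
factor for the two mutation operators.

Two questions remain open. We do not know whether the exponent $3/2$ in
Theorem~\ref{thm:real} can be lowered. We also do not know how long it takes to
find $0^n$ from a random start when both $\mmax$ and $\vmax$ are exponential in
$n$. This is the only case in which our bound is no better than $O(\pmax n^2)$.

\end{document}
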